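# Approximation schemes for locating an obnoxious tree-shaped facility on a planar network

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a network with $n$ weighted nodes, we seek a subtree of length at least $A$, partial edges allowed, which maximizes the sum of weighted distances from the nodes. Tamir gave an approximation scheme for tree networks. We give randomized schemes for planar networks and, more generally, for networks that exclude a fixed apex graph as a minor. A $(1-\varepsilon)$-approximation of length at least $A$ is found in quasi-polynomial time. If length $(1-\delta)A$ is accepted, the time is $2^{(\varepsilon^{-1}\log(1/\delta))^{O(1)}}N^{O(1)}$, where $N$ is the input size. On general networks we obtain the expected ratio $O(\delta^{-1}\log N)$ with length $(1-\delta)A$, and show that with length $A$ no ratio $n^{1/2-\varepsilon}$ is attainable in polynomial time unless P = NP.

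*Keywords:* Facility location; Obnoxious facility; Tree-shaped facility; Planar networks; Contraction decomposition

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge 2$ nodes. Each edge $e$ has a positive integer length $a_e$, and each node $v$ has a nonnegative integer weight $w_v$. We regard the edges as segments and write $A(G)$ for the set of all their points. The lengths induce a distance $d$ on $A(G)$. A *subtree* is a nonempty, closed and connected set $Y\subseteq A(G)$ that contains no cycle. It may contain partial edges. Its length is $L(Y)$, and

$$F(Y)=\sum_{v\in V}w_v\,d(v,Y).$$

For an integer $A$ with $0\le A<L(G)$ we consider the model

$$\text{Max } F(Y)\quad\text{s.t.}\quad L(Y)\ge A,\quad Y\text{ is a subtree of }G. \tag{1.1}$$

Let $F^*$ be the supremum in (1.1), and let $N$ be the size of the input. The model describes an undesirable facility of prescribed size, to be placed along a road system and kept away from the population.

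For $A=0$ this is the maxisum point problem of Church and Garfinkel [8]. Minieka [20] studied tree-shaped facilities on trees. Hakimi, Schmeichel and Labbé [15] classified the complexity of many variants on trees and on general networks. Problem (1.1) is NP-hard on trees [21], where Tamir [22] obtained a fully polynomial approximation scheme. His method rests on a property of trees: once a node of the facility is fixed, $F$ is a sum of contributions of the omitted edges. In a network with cycles a node may be approached along many routes, and the choice of routes that keep the facility connected is itself a hard problem. We know of no earlier approximation guarantee for (1.1) on planar or general networks.

An *apex graph* is a graph that can be made planar by deleting one node. Planar graphs, and graphs of any fixed genus, exclude some apex graph as a minor. Fix an apex graph $H$ and let $0<\varepsilon,\delta\le 1/2$. For networks with no $H$ minor we give two randomized algorithms (Theorem 3.7). Each finds, with probability at least $1/2$, a subtree with $F(Y)\ge(1-\varepsilon)F^*$.

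* The first guarantees $L(Y)\ge A$ and takes $2^{(\varepsilon^{-1}\log n)^{O(1)}}N^{O(1)}$ time.
* The second guarantees $L(Y)\ge(1-\delta)A$ and takes $2^{(\varepsilon^{-1}\log(1/\delta))^{O(1)}}N^{O(1)}$ time. For fixed $\varepsilon$ this is polynomial even when $\delta=2^{-(\log N)^c}$, for some $c=c(H)>0$.

There is no restriction on the spread of the lengths or weights. We do not obtain polynomial time and the exact length bound together. For general networks we obtain length $(1-\delta)A$ and expected value $\Omega(\delta/\log N)F^*$ in polynomial time (Theorem 2.2). Section 4 gives hardness results.

Like [22], we first compute a rough approximation and then refine it by dynamic programming. The rough approximation shows that one facility of length $(1-\delta)A$ achieves a definite fraction of what all the nodes could achieve separately. Hence few distance scales matter at each node. The refinement uses a structural result (Theorem 3.3). The network can be contracted at random to a graph whose treewidth is polynomial in the number of scales and independent of $n$, so that a ball at any of these scales is likely to meet only contracted sets much smaller than itself.

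The contraction decompositions of Klein [17], Demaine et al. [10] and Bandyapadhyay et al. [3] give no such control of diameters. The closest metric results are the random embeddings into graphs of small treewidth of Cohen-Addad et al. [9], Chang et al. [6] and Le [19]. Their width grows with $n$, and they do not preserve connected sets and their lengths. We borrow from [9,6] the idea of constructing many separators, each finer where the earlier ones passed, and choosing one at random.

### 1.1. Notation and preprocessing

A nonempty set $S\subseteq V$ is *connected* if $G[S]$ is. Let $L(S)$ be the total length of the edges of $G[S]$. We first reduce (1.1) to

$$\text{Max } F(S)\quad\text{s.t.}\quad L(S)\ge A,\quad S\subseteq V\text{ is connected}. \tag{1.2}$$

A connected set $S$ with $L(S)\ge A'$, where $A'<L(G)$, yields a subtree of length at least $A'$ with an arbitrarily small loss in $F$. If $S\ne V$, add to $G[S]$ a very short part of an edge leaving $S$. The length now exceeds $A'$. Then remove a much shorter open interval from every edge outside a spanning tree of $G[S]$.

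For the other direction we may assume $F^*>0$. Some feasible $Y$ then misses a node $v$ of positive weight. The component of $A(G)\setminus\{v\}$ containing $Y$ has integer length greater than $A$. Removing its points at distance less than $1/(2n)$ from $v$, and breaking the cycles, shows that $F^*\ge1/(2n)$.

Let $\eta>0$, $W=\sum_v w_v$ and $\tau=\eta/(2nW)$. Subdivide each edge, by nodes of weight zero, at the distances $\tau(1+\eta)^i$, $i\ge0$, from each end. Given a subtree $Y$, let $S$ consist of the nodes in $Y$ and the ends of all new edges whose interiors meet $Y$. Then $S$ is connected and $L(S)\ge L(Y)$.

Every $s\in S\setminus Y$ shares a new edge with some $y\in Y$. Measuring along the original edge from either end $u$, we have $|uy|\le(1+\eta)|us|+\tau$. Hence $F(Y)\le(1+\eta)F(S)+\eta F^*$. The optimum of (1.2) in the subdivided network is therefore at least $(1-2\eta)F^*$.

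The new network has size polynomial in $N$ and $1/\eta$. We may replace $H$ by an apex graph of minimum degree at least 3 that contains it as a minor, and then subdivision creates no $H$ minor. In the rest of Sections 1–3 we work with (1.2) and denote its optimum by $F^*$. At most $n$ nodes have positive weight.

Define

$$\rho(v)=\max\{d(v,S): S\text{ is feasible for (1.2)}\},\qquad U=\sum_v w_v\rho(v).$$

To compute $\rho(v)$, delete the nodes in order of distance from $v$ for as long as some component has length at least $A$. We have $|\rho(u)-\rho(v)|\le d(u,v)$ and $w_v\rho(v)\le F^*$. Thus

$$F^*\le U\le nF^*. \tag{1.3}$$

We assume $U>0$, and call $v$ a *client* if $w_v\rho(v)>0$. The truncated objective

$$F_\rho(S)=\sum_v w_v\min\{d(v,S),\rho(v)\}$$

is at most $F(S)$, with equality when $S$ is feasible.

Suppose $g:V\to[0,\infty)$ satisfies $|g(u)-g(v)|\le a_{uv}$ on every edge. The *$g$-length* of the edge $uv$ is

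$$\min\{1,\ a_{uv}/\max(g(u),g(v))\},$$

read as 1 when the denominator vanishes. We also speak of $g$-distances, $g$-balls and $g$-diameters. This is a discrete form of the quasihyperbolic metric.

**Lemma 1.1.** *Let a path starting at $u$ have length $y$ and $g$-length $x$.*

(a) *If $x\le1/2$, then $y\le2xg(u)$.*

(b) *If $g(u)>0$, $\eta>0$ and $y\le(1-\eta)g(u)$, then $x\le y/(\eta g(u))$.*

**Proof.** Along the path, $g$ lies between $g(u)-y$ and $g(u)+y$. The lower bound gives (b). In (a) every edge has $g$-length below 1, so the upper bound gives $y\le x(g(u)+y)$. □

### 1.2. Known decomposition results

All partitions below are into connected sets. We write $G/\mathcal P$ for the graph obtained by contracting the members of $\mathcal P$. The ball $B(v,r)$ consists of the nodes within distance $r$ of $v$. Diameters of sets are measured in the whole graph. Constants may depend on $H$. We use the following results for connected graphs with positive edge lengths.

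**(R1)** [4,18,1] For any $\Delta>0$ one can sample in polynomial time a partition into sets of diameter at most $\Delta$, such that each ball $B(v,r)$ lies in one set with probability at least $1-\beta r/\Delta$. Here $\beta\ge 1$ is $O(\log|V|)$ in general and $O(1)$ if there is no $H$ minor. (Splitting the sets of the cited partitions into components does not split a ball.)

The remaining results assume that there is no $H$ minor.

**(R2)** [7, Theorem 1.2] There is an integer constant $h\ge1$ with the following property. For any $\theta>0$ one can construct in polynomial time a partition $\mathcal P$ into sets of diameter at most $\theta$, such that the sets containing any two nodes $u,v$ are joined in $G/\mathcal P$ by a path with at most $h\lceil d(u,v)/\theta\rceil$ edges. All sets on this path meet one shortest $u$–$v$ path.

**(R3)** [3, Theorem 1.2] For any integer $p\ge1$ one can divide the nodes in polynomial time into $p$ classes, such that contracting all edges within any one class gives treewidth $O(p)$.

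**(R4)** [13] Let $\Gamma_k$ be the $k\times k$ grid with parallel diagonals added to all its squares, and with one corner of degree two joined to all boundary nodes. There is a constant $c_H$ such that a graph of treewidth at least $c_Hk$ can be contracted to $\Gamma_k$. Only this result needs $H$ to be an apex graph.

**(R5)** [16] Given an order of the nodes, say that $u$ *$q$-reaches* $v$ if some $u$–$v$ path with at most $q$ edges has $v$ as its least node. For $q\ge2$ one can construct in polynomial time an order in which every node $q$-reaches at most $q^{O(1)}$ nodes.

**(R6)** [12] A tree decomposition whose width is within a constant factor of the treewidth can be found in polynomial time.

## 2. General networks

Let $\mathcal C$ be a partition of an arbitrary network. A member of $\mathcal C$ is *avoidable* if it is disjoint from some feasible set. This is tested by deleting it and measuring the components. We show that a few almost feasible sets suffice to avoid all the avoidable members.

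Root $G/\mathcal C$ at any node. The *top* of a block (a maximal 2-connected subgraph or a bridge) is its node closest to the root. Make it the parent of the other nodes of the block. Let $D(x)$ be the set of descendants of $x$, including $x$. Deleting $x$ separates $D(x)\setminus\{x\}$ from the nodes outside $D(x)$.

The *mass* of $x\in\mathcal C$ is the total length of the edges of $G$ with an end in $x$. The masses sum to at most $2L(G)$. Put $\sigma=\delta L(G)/3$. Call $x$ *heavy* if it is the root or if $D(x)$ has mass greater than $\sigma$, and *light* otherwise. Ancestors of heavy nodes are heavy. A set of heavy nodes, none an ancestor of another, has at most $6/\delta$ members.

**The Covering Algorithm**

*Step 1:* For each heavy avoidable $x$ find a feasible set $S_x$ disjoint from $x$. Call $x$ *inner* if $S_x$ lies within $D(x)$, and *outer* otherwise. Output $S_x$ for each outer node with no outer proper ancestor, and for each inner node with no inner proper descendant.

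*Step 2:* In each block with a heavy top, order the nodes $x_0,\dots,x_k$ so that $x_0$ is the top, $x_k$ is adjacent to $x_0$, and every prefix and suffix is connected. This is an $st$-numbering [11].

*Step 3:* Split the light nodes of each such block into intervals of consecutive nodes. The mass of an interval is the total mass of its sets $D(x)$. Close an interval as soon as its mass exceeds $\sigma$, the next node is heavy, or the block ends.

*Step 4:* Create $\lfloor18/\delta\rfloor+1$ groups. Place each interval in a group whose current mass is at most $\sigma$ and which has no interval of the same block.

*Step 5:* For each group, output what remains of $V$ after deleting $D(x)$ for every $x$ in its intervals.

**Proposition 2.1.** *The algorithm outputs at most $31/\delta$ connected sets, each of length at least $(1-\delta)A$. Every avoidable member of $\mathcal C$ is disjoint from one of them.*

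**Proof.** Step 1 outputs at most $12/\delta$ feasible sets. If $x$ is outer, $S_x$ misses all descendants of $x$. If $x$ is inner, $S_x$ misses $x$ and all its ancestors. This accounts for every heavy avoidable node.

The sets $D(x)$ used in Step 3 are disjoint and contain all the light nodes. A block has at most $12/\delta+1$ intervals, and at most $6/\delta$ groups can have mass above $\sigma$. Hence Step 4 always finds a group. An interval has mass at most $2\sigma$, so a group has mass at most $3\sigma$. Each set of Step 5 thus has length at least $(1-\delta)L(G)$. Every light node is deleted by some group.

It remains to check connectivity. No heavy node is deleted. A block with a heavy top retains a prefix and a possibly empty suffix, both connected to its top. A block with a light top is retained or deleted together with its top. So every retained node is connected to the root. □

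**Theorem 2.2.** *In any network one can find in randomized polynomial time a connected set $S$ with $L(S)\ge(1-\delta)A$ and*

$$\mathbb E\,F_\rho(S)\ge\frac{\delta U}{1000\beta}\ge\frac{\delta F^*}{1000\beta}.$$

*Here $\beta=O(\log|V|)$ in general, and $\beta=O(1)$ if there is no $H$ minor.*

**Proof.** Apply (R1) to the $\rho$-lengths with $\Delta=1/4$. Run the Covering Algorithm and return its best set under $F_\rho$.

Let $v$ be a client and $C$ the member of the partition containing it. By Lemma 1.1(a), $C\subseteq B(v,\rho(v)/2)$, so $C$ is avoidable. With probability at least $1/2$, $C$ contains the $\rho$-ball of radius $1/(8\beta)$ about $v$. By Lemma 1.1(b) it then contains $B(v,\rho(v)/(16\beta))$, and one output set misses this ball. The sum of $F_\rho$ over the output sets therefore has expectation at least $U/(32\beta)$. There are at most $31/\delta$ sets. □

## 3. Planar and apex-minor-free networks

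Throughout this section $G$ has no $H$ minor.

### 3.1. Contraction at many scales

Let $\lambda\ge1$ be an integer and $0<\eta\le1/2$. The edge lengths in this subsection are arbitrary positive rationals. We construct a partition that treats all radii between 1 and $2^\lambda$ at once. Phase I deals with distances above this range. Phase II removes separators recursively.

**Phase I**

*Step 1:* Sample a partition by (R1) with $\Delta=8\beta2^\lambda/\eta$. Call its members *clusters*.

*Step 2:* Apply (R3) to the quotient graph with $\lceil4/\eta\rceil$ classes. Choose a class uniformly, and let $Z$ be the union of its clusters.

*Step 3:* Contract each component of $G[Z]$ to one node, keeping the shortest of any parallel edges. Call the resulting network $G_0$.

A given ball of radius $2^{\lambda+1}$ in $G$ misses $Z$ with probability at least $1-\eta/2$. The contracted nodes, taken as singleton clusters, and the clusters outside $Z$ form a partition $\mathcal C$ of $G_0$. Its members have diameter at most $\Delta$, and $G_0/\mathcal C$ has treewidth at most some positive integer $t_0=O(1/\eta)$.

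Phase II works in $G_0$, with distance $d_0$. For a set $M$ of nodes, called *marks*, put

$$\ell(x)=\min\{\Delta,\ 1+d_0(x,M)\},$$

with $\ell\equiv\Delta$ if $M$ is empty. Set

$$\gamma=\eta/28,\qquad p=\lceil 2\eta^{-1}\log_2\Delta\rceil,\qquad D=h\lceil\gamma^{-1}\ln\Delta\rceil+1.$$

A call receives a connected *region* $R$ and a set $M$. Every neighbor of $R$ outside $R$ belongs to a *part* created by an ancestor call. Let $\partial R$ be the set of parts adjacent to $R$. The *load* of the call is $|\partial R|+|M\cap R|$, evaluated on entry. The first call has $R=V(G_0)$ and $M=\emptyset$.

**Phase II**

*Step 1:* Perform $p$ rounds, each consisting of the following operations.

(i) Apply (R2) to $G_0[R]$ with the current $\ell$-lengths and $\theta=\gamma$. Call the resulting sets *pieces*. Let $J$ be the quotient graph on the pieces and the parts in $\partial R$.

(ii) Give weight 1 to each part in $\partial R$. Give each piece the number of marks it contained on entry to the call. In a tree decomposition of $J$ found by (R6), choose a bag whose removal leaves at most half of the weight in each component. Add any one piece to the bag. The result is the *separator* of the round.

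(iii) Add to $M$ one node of each piece in the separator, and update $\ell$.

*Step 2:* Choose one round uniformly. The pieces in its separator become parts.

*Step 3:* Delete these parts from $R$ and make a call for each remaining component. Pass on the final set $M$, including the marks of all $p$ rounds.

Every call creates a part, so the procedure takes time polynomial in the size of the network, $\lambda$ and $1/\eta$. By Lemma 1.1(a), any two nodes $x,y$ of a piece satisfy

$$d_0(x,y)\le2\gamma\,\ell(x), \tag{3.1}$$

where $\ell$ is the function used to form the piece.

Call a node of $J$ *special* if it belongs to $\partial R$ or contains a current mark. A *step* means the traversal of one edge of $J$. A node of $R$, or of a part in $\partial R$, is identified with the node of $J$ containing it when steps are counted.

**Proposition 3.1.** *If $J$ has at most $2K$ special nodes, where $K\ge1$, then its treewidth is $O(t_0D\sqrt K)$.*

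**Proof.** First let $x\in R$ satisfy $\ell(x)<\Delta$. Follow a shortest path from $x$ to $M$. On each of its edges $yy'$ the function $\ell$ decreases by exactly the length of the edge. The $\ell$-length of that edge is therefore

$$\frac{\ell(y)-\ell(y')}{\ell(y)}\le\ln\frac{\ell(y)}{\ell(y')}.$$

So the initial portion of the path inside $R$ has $\ell$-length at most $\ln\Delta$. It ends at a mark or next to a part of $\partial R$. By (R2), $x$ is within $D$ steps of a special node.

Call $x\in R$ *remote* if it is more than $2D$ steps from every special node. In particular $\ell(x)=\Delta$. We claim that the whole cluster of a remote node $x$ lies in $R$, within $D$ steps of $x$.

Let $y$ be in this cluster and follow a shortest path from $x$ to $y$. Consider its maximal initial portion whose nodes lie in $R$ and have $\ell=\Delta$. This portion has $\ell$-length at most 1, so it ends within $D-1$ steps of $x$. If the path continued, its next node would lie in a part of $\partial R$ or have $\ell<\Delta$. Both cases contradict remoteness. This proves the claim.

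Put $m=2(2D+1)+(t_0+2)(D+1)$ and $k=(\lceil\sqrt{2K}\rceil+1)m$. The graph $J$ is a connected minor of $G$. By (R4) it suffices to show that $J$ cannot be contracted to $\Gamma_k$.

Suppose it can. Each node of $J$ then has a position in the grid. There are more than $2K$ disjoint $m\times m$ squares, so one contains no special node. Remove its outer $2D+1$ layers to obtain an inner square. A walk of at most $2D$ steps from the inner square does not reach the border of the larger square, and each of its steps changes each coordinate by at most 1. Hence all nodes of $G_0$ positioned in the inner square are remote.

Choose $t_0+2$ rows and $t_0+2$ columns of the inner square, spaced $D+1$ apart. Each corresponds to a connected set of nodes of $G_0$. By the claim, a cluster meets at most one chosen row and at most one chosen column.

For a chosen row and a chosen column, call the set of clusters meeting either of them a *cross*. The crosses are connected in $G_0/\mathcal C$ and intersect pairwise. By the Helly property of subtrees, every tree decomposition of $G_0/\mathcal C$ has a bag meeting all crosses. But any $t_0+1$ clusters miss a chosen row and a chosen column, and hence a cross. This contradicts the bound $t_0$ on the treewidth. □

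**Proposition 3.2.** *The quotient of $G_0$ by the parts has treewidth $O((pt_0D)^2)$.*

**Proof.** By Proposition 3.1 there is a constant $c\ge 1$ such that a round with at most $2K$ special nodes has a separator of size at most $t=ct_0D\sqrt K$. Take $\sqrt K=2ct_0D(p+1)$. Then $(p+1)t=K/2$.

We show by induction that every call has load at most $K$. In a call with this property each round has at most $K+pt\le2K$ special nodes, so all separators have size at most $t$.

Let $R'$ be the region of a child call. In the graph $J$ of the chosen round, $R'$ lies in one component left by the separator. Each part adjacent to $R'$ lies in that component or in the separator. The component carries at most $K/2$ of the old load, and at most $pt$ marks are new. So the child has load at most $K/2+t+pt=K$.

Associate with each call the bag consisting of $\partial R$ and the parts it creates. A part adjacent to a region is adjacent to all regions on the way up to the call that created the part. Thus the bags containing it form a subtree. The regions of two calls, neither an ancestor of the other, are nonadjacent. Hence two adjacent parts share the bag in which the later one is created. We have a tree decomposition with bags of size at most $K+t$. □

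Undoing the contractions of Phase I turns the parts into a partition $\mathcal X$ of $G$ with the same quotient.

**Theorem 3.3.** *Let $G$ be connected, with positive edge lengths and no $H$ minor. The graph $G/\mathcal X$ always has treewidth $(\lambda/\eta)^{O(1)}$. For every node $v$ and every $r\in[1,2^\lambda]$, with probability at least $1-\eta$ all parts that meet $B(v,r)$ have diameter at most $\eta r$.*

**Proof.** The first assertion follows from Proposition 3.2. For the second, fix an outcome of Phase I in which $B(v,2r)$ misses $Z$. Such outcomes have total probability at least $1-\eta/2$. The ball $B=B(v,r)$ is then the same in $G$ and in $G_0$.

The calls whose regions contain $B$ form a chain. Since $B$ is connected, the chain ends at the first call that creates a part meeting $B$. Call a round in this chain *harmful* if $\ell(v)>6r$ at its start and a piece of its separator meets $B$.

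Suppose such a piece meets $B$ at $x$. Then $\ell(x)\le\ell(v)+r$. By (3.1), and since $\gamma\le1/16$, the mark placed in this piece reduces $\ell(v)$ to at most

$$1+r+\frac{\ell(v)+r}{8}<\frac{\ell(v)}2.$$

Marks are never removed. So the whole chain has at most $\log_2\Delta$ harmful rounds, whatever the random choices.

The number $\kappa$ of harmful rounds in a call is determined before Step 2, which then chooses one of them with probability $\kappa/p$. Summing along the chain and taking expectations, a harmful round is ever chosen with probability at most $(\log_2\Delta)/p\le\eta/2$.

Suppose none is chosen. In the round chosen by the last call of the chain, $\ell(v)\le6r$. The same holds in all descendant calls, and every part meeting $B$ is created in this call or a descendant. By (3.1), a part meeting $B$ at $x$ lies within $d_0$-distance $14\gamma r=\eta r/2$ of $x$. The paths realizing these distances stay in $B(v,2r)$, so they are paths of $G$. The part thus has diameter at most $\eta r$ in $G$. □

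### 3.2. Certifying the distances

We shall select a union of parts. A dynamic program must certify that each client is far from all the selected parts. Passing rounded distances from bag to bag would accumulate errors, so we route each relevant distance through a single intermediate node. A related use of (R5) in metric problems appears in [5].

Let $\Phi\ge2$ be a parameter, let $1/\eta\ge 50$ be an integer, and put $\lambda=\lceil\log_2(2\Phi)\rceil$. The *scales* are $s=1,1/2,\dots,2^{-\lambda}$.

Apply Theorem 3.3, with $\eta^2$ in place of $\eta$, to the $\rho$-lengths multiplied by $\eta2^\lambda$. This gives a partition $\mathcal X$. Say that a client $v$ is *protected at scale $s$* if every part meeting the $\rho$-ball of radius $s/\eta$ about $v$ has $\rho$-diameter at most $\eta s$. For each $v$ and $s$ this has probability at least $1-\eta^2$, and it can be tested once $\mathcal X$ is known.

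For each scale $s$, let $\mathcal P_s$ be the partition given by (R2) for the $\rho$-lengths and $\theta=\eta s$. Order $G/\mathcal P_s$ by (R5) with $q=h(2\eta^{-2}+3)$. For $P\in\mathcal P_s$, let $V_P$ be the union of the members of $\mathcal P_s$ that $q$-reach $P$.

Consider the subgraph of $G/\mathcal X$ induced by the parts contained in $V_P$. Each of its components defines a *hub* of scale $s$. The *center* of this hub is a fixed node $z\in P$. Hubs arising from different $s$ or $P$ are regarded as distinct. The parts of a hub are connected in $G/\mathcal X$. By (R5), each part belongs to at most $(\lambda+1)q^{O(1)}$ hubs.

A *configuration* consists of a connected union $S$ of parts and a label for each hub. The label $y$ of a hub of scale $s$ and center $z$ must satisfy

$$y\in\{i\,\eta s\rho(z): i=0,1,\dots,2\eta^{-2}\},\qquad y\le d(z,X)\ \text{ for every part }X\subseteq S\text{ of the hub}.$$

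A hub is *relevant* to a client $v$ if it contains the part of $v$ and its center satisfies $\eta\rho(v)/2\le\rho(z)\le3\rho(v)$. Let $\varphi(v,s)$ be the minimum of $(1-\eta)s\rho(v)$ and of the numbers $d(v,z)+y$ over the relevant hubs of scale $s$. The *score* $\varphi(v)$ is the maximum of zero and of the numbers

$$\varphi(v,s)-16\eta s\rho(v)$$

over the scales at which $v$ is protected.

**Proposition 3.4.** *In every configuration, $\varphi(v)\le d(v,S)$ for each client $v$.*

**Proof.** Let $v$ be protected at scale $s$ and put $\theta=\eta s$. We must show that $\varphi(v,s)\le d(v,S)+16\theta\rho(v)$. We may assume $d(v,S)<(1-\eta)s\rho(v)$.

Let $\pi$ be a shortest path from $v$ to a nearest node $u\in S$. By Lemma 1.1(b) its $\rho$-length is at most $s/\eta$. Let $\Omega$ be the set of nodes within $\rho$-distance $\theta$ of $\pi$, and let $\mathcal Q$ consist of the members of $\mathcal P_s$ that meet $\Omega$.

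Suppose $x\in\pi$ and $x'$ is within $\rho$-distance $\theta$ of $x$. Every path of least $\rho$-length between them lies in $\Omega$. By (R2), their members of $\mathcal P_s$ are joined within $\mathcal Q$ by at most $h$ edges. Moreover, any subpath of $\pi$ splits greedily into at most $2\eta^{-2}+1$ portions, each a single edge or of $\rho$-length at most $\theta$. Hence any two members of $\mathcal Q$ are joined within $\mathcal Q$ by at most $q$ edges. If $P$ is the least member of $\mathcal Q$, it follows that $\Omega\subseteq V_P$.

Since $v$ is protected, all parts meeting $\pi$ lie in $\Omega$. They are connected in $G/\mathcal X$, so they belong to one hub, whose center $z$ is in $P$.

The center is within $\rho$-distance $2\theta$ of some $x\in\pi$. We have $\eta\rho(v)\le\rho(x)\le2\rho(v)$, and Lemma 1.1(a) gives $d(x,z)\le4\theta\rho(x)$. Thus $\rho(x)/2\le\rho(z)\le3\rho(x)/2$, and the hub is relevant to $v$. It contains the selected part of $u$, so its label satisfies $y\le d(z,u)$. Therefore

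$$\varphi(v,s)\le d(v,z)+d(z,u)\le d(v,u)+2d(x,z)\le d(v,S)+16\theta\rho(v).\qquad\square$$

**Proposition 3.5.** *For every connected set $S^*$ there is a configuration with $S\supseteq S^*$ and the following property. Put $r_v=\min\{d(v,S^*),\rho(v)\}$. If a client $v$ is protected at a scale $s$ with $s\rho(v)/2<r_v\le s\rho(v)$, then $\varphi(v)\ge(1-46\eta)r_v$.*

**Proof.** Let $S$ be the union of the parts that meet $S^*$. It is connected. Give each hub the largest value in its list that does not exceed $d(z,S)$.

Fix $v$ and $s$ as in the statement, and put $\theta=\eta s$. We claim that

$$d(v,S)\ge r_v-4\theta\rho(v).$$

This is clear if $d(v,S)\ge(1-\eta)s\rho(v)$. Otherwise a nearest node $u\in S$ lies in the $\rho$-ball of radius $s/\eta$ about $v$. Its part has $\rho$-diameter at most $\theta$ and meets $S^*$. Hence $d(u,S^*)\le2\theta\rho(u)\le4\theta\rho(v)$, which proves the claim.

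Consider a relevant hub of scale $s$. If its label is the last in its list, then $y=2s\rho(z)/\eta\ge s\rho(v)$. Otherwise $y\ge d(z,S)-3\theta\rho(v)$, so $d(v,z)+y\ge d(v,S)-3\theta\rho(v)$. Consequently $\varphi(v,s)\ge r_v-7\theta\rho(v)$, and

$$\varphi(v)\ge r_v-23\theta\rho(v)\ge(1-46\eta)r_v.\qquad\square$$

### 3.3. $(1-\varepsilon)$-approximation schemes

**The Approximation Algorithm**

The input includes a required length $A'\le A$. The function $\rho$ is always the one defined from $A$.

*Step 1:* Construct $\mathcal X$ and the hubs.

*Step 2:* Define the *value* of a configuration by rounding each $w_v\varphi(v)$ down to a multiple of $U/(2n\Phi)$ and summing over the clients.

*Step 3:* Find a configuration of largest value with $L(S)\ge A'$, and output $S$.

**Proposition 3.6.** *The algorithm can be implemented in $2^{(\eta^{-1}\log\Phi)^{O(1)}}N^{O(1)}$ time. Let $F'$ be the maximum of $F_\rho$ over connected sets of length at least $A'$. The output always has length at least $A'$, and with probability at least $1-\eta$ it satisfies*

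$$F(S)\ge(1-47\eta)F'-U/\Phi.$$

**Proof.** The set $V$ with zero labels is a configuration, so Step 3 has a solution.

Let $S^*$ attain $F'$, and define $r_v$ as in Proposition 3.5. The clients with $r_v<\rho(v)/(2\Phi)$ contribute at most $U/(2\Phi)$ to $F'$. Each other client has a scale $s$ with $s\rho(v)/2<r_v\le s\rho(v)$. By Markov's inequality, with probability at least $1-\eta$ the clients unprotected at their own scale contribute at most $\eta F'$. Rounding loses at most $U/(2\Phi)$. Proposition 3.5 then gives a configuration of length at least $A'$ and value at least $(1-47\eta)F'-U/\Phi$. By Proposition 3.4, $F(S)$ is at least the value found in Step 3.

To implement Step 3, take a rooted binary tree decomposition of $G/\mathcal X$ of width $(\lambda/\eta)^{O(1)}$. Add to each bag all hubs of its parts. Since the parts of a hub are connected, the bags containing a hub form a subtree. The enlarged bags still have size $(\lambda/\eta)^{O(1)}$.

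Each constraint on a label involves one part and one of its hubs. Each score depends only on the labels of the hubs of one part. The length $L(S)$ is a sum over selected parts and adjacent pairs of selected parts. Assign each of these constraints and terms, and each edge of $G/\mathcal X$, to one bag containing its variables.

Process the bags from the leaves to the root. A state of a bag records:

* the selected parts of the bag, and which of them are connected by the edges processed so far;
* whether a component of the selection has already been completed, in which case no other component is allowed;
* the labels of the hubs in the bag;
* the value accumulated so far.

For each state keep the largest attainable length. Partial solutions with the same state have the same extensions, so this is exact. Since $\varphi(v)\le\rho(v)$, there are at most $2n\Phi+1$ possible values. A bag therefore has $2^{(\lambda/\eta)^{O(1)}}n$ states, and tables are combined in time polynomial in their size. At the root, take the best state with exactly one component and length at least $A'$. □

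**Theorem 3.7.** *Fix an apex graph $H$, and let $0<\varepsilon,\delta\le1/2$. For problem* (1.1) *on networks with no $H$ minor, a randomized algorithm finds a subtree $Y$ such that $F(Y)\ge(1-\varepsilon)F^*$ with probability at least $1/2$, with either of the following guarantees.*

(a) *$L(Y)\ge A$, in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}N^{O(1)}$.*

(b) *$L(Y)\ge(1-\delta)A$, in time $2^{(\varepsilon^{-1}\log(1/\delta))^{O(1)}}N^{O(1)}$.*

*The same statements hold for problem* (1.2).

**Proof.** By Section 1.1 it suffices to treat (1.2). Take $1/\eta=\lceil50/\varepsilon\rceil$.

For (a), set $A'=A$ and $\Phi=n/\eta$. Then $F'=F^*$, and (1.3) gives $U/\Phi\le\eta F'$.

For (b), set $A'=(1-\delta)A$ and $\Phi=1000\beta/(\delta\eta)$. Then $F'\ge F^*$. Theorem 2.2 gives $F'\ge\delta U/(1000\beta)$, so again $U/\Phi\le\eta F'$.

In both cases Proposition 3.6 yields $F(S)\ge(1-48\eta)F'\ge(1-\varepsilon)F^*$ within the stated time. □

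## 4. Limits of approximation

In this section $F^*$ again refers to (1.1).

**Theorem 4.1.** *Unless* P = NP:

(a) *for no fixed $\varepsilon>0$ can* (1.1) *on general networks be approximated within $n^{1/2-\varepsilon}$ in polynomial time;*

(b) *for some fixed $\varepsilon,\delta>0$, no polynomial algorithm for general networks finds a subtree with $F(Y)\ge(1-\varepsilon)F^*$ and $L(Y)\ge(1-\delta)A$;*

(c) *on planar networks,* (1.1) *has no fully polynomial approximation scheme.*

**Proof.** Take a connected graph $G'=(V',E')$ with at least two edges. Replace each edge $e$ by a path of two unit edges, and call its middle node $x_e$ a *terminal*. For (a) and (b), add a further terminal joined to all of $V'$ by unit edges. Let $T$ be the number of terminals and $K$ twice the number of unit edges. Attach a pendant edge of length $K$ to every terminal and set $A=TK$. The nodes of $V'$ have weight 1 and all others weight 0.

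A subtree of length at least $(1-\delta)A$ has positive length in all but at most $\delta T+1/2$ pendant edges. If it has positive length in at least two of them, it contains their terminals. In particular, a feasible subtree $Y$ contains all terminals. Then $Y\cap V'$ is a vertex cover of $G'$, and $F(Y)\le|V'\setminus Y|$.

(a) With the extra terminal, every vertex cover $C$ gives a feasible subtree of value $|V'\setminus C|$. So $F^*$ is the independence number of $G'$, and every feasible $Y$ yields an independent set of size at least $F(Y)$. Since $n=O(|V'|^2)$, the claim follows from the $|V'|^{1-\varepsilon}$-hardness of independent set [23].

(b) Let $G'$ be cubic, $\delta\le 1/2$ and $L(Y)\ge(1-\delta)A$. At most $2\delta T+1$ nodes of $V'$ are ends of edges $e$ with $x_e\notin Y$, and each is within distance 3 of $Y$. The other nodes of $V'\setminus Y$ are within distance 1 of $Y$ and form an independent set $I$. Thus $|I|\ge F(Y)-6\delta T-3$. Here $T=O(|V'|)$ and $F^*\ge|V'|/4$. For small $\varepsilon$ and $\delta$, the algorithm would contradict the APX-hardness of independent set in cubic graphs [2].

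(c) Let $G'$ be planar and omit the extra terminal. The network is planar. The vertex covers that correspond to feasible subtrees are now exactly the connected ones. An approximation with $\varepsilon<1/|V'|$ would give a minimum connected vertex cover, and finding one is NP-hard in planar graphs [14]. □

## 5. Final comments

The main remaining question is whether length $A$ and value $(1-\varepsilon)F^*$ can be attained together in polynomial time on planar networks. The exponent in Proposition 3.6 depends on the number of scales, which is governed by $\log(U/F')$. Theorem 2.2 bounds this ratio independently of $n$, but only after some length is given up.

Partial edges were used to break cycles at negligible cost. If only whole edges are allowed but the facility may contain cycles, the problem is (1.2) and Theorem 3.7 applies. The version that requires both whole edges and the absence of cycles is not covered.

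Finally, the assumption that $H$ is an apex graph enters only through (R4) in Proposition 3.1. We do not know whether the schemes extend to every class of networks with an excluded minor.
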